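\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1in,top=1in,right=1in,bottom=1.35in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\title{Low-rank Matrix Completion in an Ill-conditioned Basis:\\ Subquadratic Sampling for Smoothed Square Matrices}
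\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $n\times n$ low-rank matrix from randomly chosen coefficients in a non-orthogonal basis. Existing guarantees deteriorate polynomially with the conditioning of the basis and soon ask for all $n^2$ coefficients. We show that, with $c=1/200$, in every basis of condition number at most $\exp(n^{c})$, a polynomial-time algorithm recovers a smoothed matrix of rank at most $n^{c}$ from $n^{2-c}$ noiseless coefficients, with high probability and to any accuracy. Smoothed means that each of the two factors is an arbitrary unknown matrix of squared Frobenius norm at most $n^{1+c}$ plus a standard Gaussian matrix. No coherence, correlation or restricted isometry condition is assumed. In contrast, we exhibit a basis of polynomial condition number in which nuclear norm minimization, with any left and right weights chosen independently of the matrix, fails on a Gaussian rank-one matrix given $n^2/8$ coefficients. Our sample size is subquadratic but remains far above the number of degrees of freedom.
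\end{abstract}

\section{Introduction}

In distance geometry, phase retrieval and quantum tomography, a low-rank matrix is observed through its inner products with matrices that the application prescribes. Let $\{w_\alpha\}_{\alpha=1}^{n^2}$ be a unit-norm basis of $\real^{n\times n}$, let $M$ have rank $r$, and let $\Omega$ consist of $m$ random indices. The standard estimator is
\begin{align}
\underset{X\in\real^{n\times n}}{\textrm{minimize }}\quad &\|AXB\|_*\nonumber\\
\textrm{subject to }\quad&\ip{X}{w_\alpha}=\ip{M}{w_\alpha},\quad\alpha\in\Omega,\label{eq:nnm}
\end{align}
where $A,B$ are weights, most often the identity. For incoherent $M$ it succeeds with nearly $nr$ samples in the standard basis \cite{CR,Hariri,Yan} and in orthonormal bases \cite{Gross}. Tasissa and Lai \cite{TL} asked which non-orthogonal bases admit recovery from few coefficients. Using the dual basis, they obtained a bound of order $nr\log^2n$ under coherence conditions and a correlation condition. Its constant grows polynomially with the inverse of the smallest eigenvalue of the Gram matrix $(\ip{w_\alpha}{w_\beta})$.

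Let $\kappa$ be the condition number of this Gram matrix. To our knowledge, no polynomial-time method was known to recover even a random square matrix of rank one from $n^{2-c}$ coefficients in all bases with polynomial $\kappa$. We consider the following two problems.
\begin{enumerate}
\item Can a suitable choice of weights in \eqref{eq:nnm} remove the effect of ill-conditioning?
\item If not, can another efficient algorithm work with a vanishing fraction of the coefficients?
\end{enumerate}
We answer the first negatively, for weights that do not depend on $M$. We answer the second positively, for smoothed matrices and $\kappa\le\exp(n^c)$. Two examples show what such an algorithm must cope with.

\paragraph{Nearly block diagonal bases.}
Suppose every $w_\alpha$ is within $\delta$ of a block diagonal matrix. If $M=uv^T$, one may multiply a block of $u$ and divide the same block of $v$ by a common factor, and the data change only at order $\delta$. With many blocks there are exponentially many well separated near-solutions.

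\paragraph{Nearly symmetric bases.}
If every $w_\alpha$ is within $\delta$ of a symmetric matrix, then $M$ and $M^T$ look alike until precision $\delta$ is reached. The column space cannot be learned without learning the row space as well. A general basis may mix both phenomena, at many scales and in arbitrary coordinates.

\paragraph{Challenges}
The restricted isometry property of \cite{RFP} fails in these examples, and the sample cannot be whitened because most coefficients are missing. The analysis of anisotropic compressed sensing in \cite{KG} also pays for the condition number. Bounds for the weighted nuclear norm under arbitrary entry sampling \cite{Foygel} give a precision that improves only polynomially with $m$. The closest result in spirit is that of Chandrasekaran, Meka and Stavropoulos \cite{CMS}: sparse regression with an arbitrary design is easy when the support is random, whereas the preconditioned Lasso can fail on worst-case signals \cite{KKMR}.

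Since near-solutions cannot be told apart at first, our algorithm maintains small subspaces that nearly contain the two factors, and improves them one scale at a time. Each improvement needs randomness in $M$, but the subspaces computed so far already depend on $M$. Our main device is to hide a set of random row and column directions, by using only combinations of measurements that do not involve them. A few of these directions are opened in each round and supply fresh randomness. The others keep almost every direction visible, which allows us to prune the subspaces back to a fixed dimension. No loss accumulates from round to round.

Several ingredients have precedents. The matrix model is that of smoothed analysis \cite{ST}. Our weights come from a regularized form of operator scaling \cite{Gurvits}. Adding noise to protect later steps is standard in adaptive data analysis \cite{Dwork}, and conditioning a Gaussian on adaptive linear observations is used in \cite{Bolthausen}. We use Gaussian sketches as in \cite{HMT}. Lemma \ref{lem:inj} rests on a quantitative form of an argument of Flanders \cite{Flanders}.

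\paragraph{Contributions}
\begin{enumerate}
\item In every basis with $\log\kappa\le n^{c}$, a smoothed matrix of rank at most $n^c$ is recovered in polynomial time from $n^{2-c}$ exact coefficients (Theorem \ref{thm:main}).
\item The same algorithm works for any fixed set of measurements that is injective, with a constant that may be subexponentially small, on a random tangent space of larger rank (Theorem \ref{thm:det}).
\item In a basis with $\kappa\le n^{50}$, program \eqref{eq:nnm} with weights independent of $M$ fails on Gaussian rank-one matrices for $m\le n^2/8$ (Proposition \ref{prop:nnm}).
\end{enumerate}
The results are asymptotic, and the exponent has not been optimized. We do not reach the order $nr$ that is available for well-conditioned bases.

\paragraph{Outline}
Section \ref{sec:setup} describes the model and constructs the weights. Section \ref{sec:main} states and proves the results, and Section \ref{sec:conc} concludes. The appendix collects the Gaussian estimates.

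\paragraph{Notation}
Table \ref{tab} lists the notation. A pair $T=(T_1,T_2)$ of symmetric matrices is treated as a block diagonal matrix when we take traces, ranks or determinants. Constants $C$ and those in $O(\cdot)$ are absolute, and $n$ is sufficiently large. Running time counts real arithmetic operations, Gaussian draws and spectral decompositions.

\begin{table}[h!]
\centering
\begin{tabular}{|ll||ll|}
\hline
$\|X\|,\ \|X\|_F,\ \|X\|_*$ & Spectral, Frobenius, nuclear norm & $T_1\otimes T_2$ & The operator $X\mapsto T_1XT_2$\\
$\ip XY$ & $\Tr(X^TY)$ & $T^\otimes$ & $T_1\otimes T_2$\\
$P_S,\ P_S^\perp$ & Projections onto $S$ and $S^\perp$ & $T^\oplus$ & $T_1\otimes I+I\otimes T_2$\\
$\dist(X,S)$ & $\|P_S^\perp X\|_F$ & $[D]$ & $\{1,\dots,D\}$\\
\hline
\end{tabular}
\caption{Notations}\label{tab}
\end{table}

\section{Matrix Completion Problem under an Ill-conditioned Basis}\label{sec:setup}

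\begin{definition}
A \emph{smoothed matrix} of rank $r$ and bias $\beta$ is $M=UV^T$, where $U,V\in\real^{n\times r}$ have independent Gaussian entries of variance one and $\|\E U\|_F^2,\|\E V\|_F^2\le\beta n$.
\end{definition}
The means are not known to the algorithm. Bias zero gives the usual random low-rank matrix.

\paragraph{Sampling Model.}
The $m$ indices in $\Omega$ are drawn uniformly with replacement, independently of $M$. We write $\W$ for the span of the sampled $w_\alpha$. The data determine $\ip EM$ for every $E\in\W$. In the rest of this section $\W$ is any fixed subspace.

\subsection{Correlation matrices}

\begin{definition}
Let $\Sp$ be a space of matrices and $\K$ a positive definite operator on $\real^{n\times n}$. Let $\{E_i\}$ be a basis of $\Sp$ that is orthonormal for $\ip{E}{\K E'}$. The \emph{frame operator} $\F=\F[\Sp,\K]$ and its \emph{correlation matrices} are
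\[
\F X=\sum_i\ip X{E_i}E_i,\qquad N_1(\F;Q)=\sum_iE_iQE_i^T,\qquad N_2(\F;Q)=\sum_iE_i^TQE_i\qquad(Q\succeq0).
\]
We omit $Q$ when $Q=I$, and write $N(\F)=(N_1(\F),N_2(\F))$.
\end{definition}

For $Q=I$ these are the sums in the correlation condition of \cite{TL}, formed after orthonormalizing. We impose no condition on them. We have
\begin{equation}\label{eq:var}
\ip{\F X}{\K\F X}=\ip X{\F X}=\max\{\ip EX^2:E\in\Sp,\ \ip E{\K E}\le1\}\le\ip X{\K^{-1}X}.
\end{equation}
Thus $\F$ increases with $\Sp$ and decreases with $\K$. Passing to a subspace of $\Sp$ of codimension $g$ subtracts a positive semidefinite operator of rank $g$. Since $a^TN_1(\F;ff^T)a=\ip{af^T}{\F(af^T)}$, the correlation matrices increase with $\F$ and with $Q$, and
\begin{equation}\label{eq:cap}
\K\succeq\Sigma_1\otimes I\quad\Longrightarrow\quad\Sigma_1^{1/2}N_1(\F;Q)\Sigma_1^{1/2}\preceq\Tr(Q)\,I .
\end{equation}
Every statement below has a transposed version with the two sides exchanged, which we use without comment.

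\subsection{Hidden directions and weights}

Fix the parameters
\[
k=\lfloor n^{1/150}\rfloor,\qquad\tau=\lfloor n/k^2\rfloor,\qquad d=\lfloor n/k^{13}\rfloor,\qquad\epsilon_t=2^{1-t}k\quad(0\le t\le k).
\]
Draw independent standard Gaussian vectors $b_j,c_j\in\real^n$ for $j\le18\tau$, and draw $D$ uniformly from $\{\tau+1,\dots,2\tau\}$. The \emph{hidden spaces} are $H_1=\mathrm{span}\{b_j:j\le D\}$ and $H_2=\mathrm{span}\{c_j:j\le D\}$. For a set $J\subset[D]$ of \emph{opened} indices, put
\[
\W_J=\{E\in\W:\ b_j^TE=0\ \text{ and }\ Ec_j=0\ \text{ for all }j\in[D]\setminus J\},
\]
and let $Q_J$ be the projection onto $\mathrm{span}\{c_j:j\in J\}$. Fix disjoint sets $J_1,\dots,J_{k+1}\subset[\tau]$ of size $d$.

The \emph{weights} $T(t,J)$ are the pair obtained from $(I,I)$ by applying $n^2$ times the map
\[
\Phi(T)=\Big(I+\tau^{-1}N\big(\F[\W_J,\ \epsilon_t^2I+T^\oplus]\big)\Big)^{-1}.
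\]
They do not depend on $M$. They describe the precision to which the factors will be known after round $t$.

\begin{lemma}[Properties of the weights]\label{lem:weights}\
\begin{enumerate}
\item[(a)] $T(t,J)$ decreases as $J$ grows, $I/2\preceq T(0,J)\preceq I$, and $T(t+1,J)\preceq T(t,J)\preceq4T(t+1,J)$.
\item[(b)] For $T=T(t,J)$ and $N=N(\F[\W_J,\epsilon_t^2I+T^\oplus])$ we have $T^{-1}\preceq I+N/\tau\preceq2T^{-1}$.
\item[(c)] $T_i(t,\emptyset)$ acts as the identity on $H_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:var}, $\Phi$ increases with $T$ and $\epsilon_t$ and decreases with $J$. Multiplying $T$ and $\epsilon_t^2$ by $a\ge1$ multiplies $\Phi$ by at most $a$. Also $N\preceq n\epsilon_0^{-2}I\preceq\tau I$ when $t=0$. Induction over the iterates gives (a).

The iterates decrease and stay above $4^{-k}I/2$, so in some step the determinant drops by a factor less than $2$. In that step $T\preceq2\Phi(T)$, and by the properties just listed this persists in all later steps. Hence $T/2\preceq\Phi(T)\preceq T$, which is (b). For (c), note that $N_i$ vanishes on $H_i$ when $J=\emptyset$.
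\end{proof}

For given $t$, abbreviate $T=T(t,\emptyset)$ and $T^J=T(t,J)$, and define
\[
\K_J=T^\otimes+(T^J)^\oplus,\qquad\F_J=\F[\W_J,\K_J],\qquad L_J=T_1^{1/2}N_1(\F_J;Q_J)T_1^{1/2},\qquad\lambda_J=\frac{|J|\tau}{36n}.
\]
The next lemma takes the place of a correlation condition. It says that the opened directions see almost every direction whose weight is small.

\begin{lemma}\label{lem:vis}
With probability $1-O(1/k)$ the following statements hold.
\begin{enumerate}
\item[(a)] For $1\le t\le k$ and $J\in\{J_t,[\tau]\}$ there is $\Gamma\succeq0$ such that
\[
L_J+4\lambda_JT_1\succeq\lambda_JI-\Gamma,\qquad\Tr\Gamma\le10k^{12}\lambda_J .
\]
\item[(b)] There is a subspace of codimension at most $2k^6d$ on which $T_2(t,J_t)^{-1}\preceq2T_2(t,\emptyset)^{-1}$, as quadratic forms, for all $1\le t\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $J\subset[\tau]$ let $\delta_J=\sum_{t=1}^k\big(\log\det T(t,\emptyset)-\log\det T(t,J)\big)\ge0$. Let $f(x)$ be the expectation of $\sum_t\log\det T(t,\emptyset)$ when exactly $x$ pairs $(b_j,c_j)$ are hidden. The function $f$ is nondecreasing, and its range has length $O(nk^2)$. The pairs are exchangeable, so the sum over $D$ telescopes:
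\[
\E\,\delta_J=\frac1\tau\sum_{x=\tau+1}^{2\tau}\big(f(x)-f(x-|J|)\big)=O(k^4|J|).
\]
The matrix $(T^J)^{-1/2}T(T^J)^{-1/2}\succeq I$ has at most $2\delta_J$ eigenvalues above $2$. By Markov's inequality $\sum_t\delta_{J_t}\le k^6d$ with probability $1-O(1/k)$, which gives (b).

For (a) we open one index $j$ at a time. Write $T^j=T^{\{j\}}$ and $\F^j=\F[\W_{\{j\}},\epsilon_t^2I+(T^j)^\oplus]$. Both are independent of $c_j$. Put
\[
\Delta=(T_1^j)^{1/2}\big[N_1(\F^j;c_jc_j^T)-N_1(\F^j)\big](T_1^j)^{1/2}.
\]
The entries of $\Delta$ are centered quadratic forms in $c_j$. Their matrices are the blocks of the operator obtained by conjugating $\F^j$ with $(T_1^j)^{1/2}\otimes I$. This operator lies between $0$ and $I$, and has trace at most $2\tau n$ by Lemma \ref{lem:weights}(b). Hence $\E\|\Delta\|_F^2\le4\tau n$.

Call $j$ \emph{good} if $\delta_{\{j\}}\le k^6$ and if $\|\Delta\|_F^2\le k^3\tau n$ for all $t$ and both sides. An index is good with probability $1-O(k^{-2})$. So with probability $1-O(1/k)$, at least half of each $J_t$ and of $[\tau]$ is good, and $\|\sum_{j\le\tau}c_jc_j^T\|\le3n$.

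Let $j\in J$ be good. Then $T\preceq2T^j+Z$, where $0\preceq Z\preceq T\preceq I$ and $\rank Z\le2k^6$. Therefore
\[
T^\otimes\preceq2T_1^j\otimes I+Z_1\otimes T_2\preceq2(T^j)^\oplus+Z_1\otimes Z_2 .
\]
Since $T^J\preceq T^j$, we get $\K_J\preceq3(T^j)^\oplus$ on a subspace of $\W_{\{j\}}\subset\W_J$ of codimension at most $4k^{12}$ in $\W_{\{j\}}$. By \eqref{eq:var}, $3\F_J$ dominates $\F^j$ minus an operator of rank at most $4k^{12}$. Moreover $\Delta$ has at most $5k^5$ eigenvalues below $-\tau/2$. With Lemma \ref{lem:weights}(b), it follows that on a subspace of codimension at most $5k^{12}$,
\[
3N_1(\F_J;c_jc_j^T)+\tau I\ \succeq\ \tfrac\tau2(T_1^j)^{-1}\ \succeq\ \tfrac\tau2T_1^{-1}.
\]
The left side is positive semidefinite. By the min-max theorem there is a projection $\Pi_j$ of rank at most $5k^{12}$ with
\[
3T_1^{1/2}N_1(\F_J;c_jc_j^T)T_1^{1/2}+\tau T_1\succeq\tfrac\tau2(I-\Pi_j).
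\]
Sum over the good $j\in J$, use $\sum_{j\in J}c_jc_j^T\preceq3nQ_J$, and divide by $9n$. This gives (a) with $\Gamma=\frac\tau{18n}\sum_j\Pi_j$.
\end{proof}

So far nothing was assumed about $\W$. The only property we need is the following.

\begin{definition}
Let $\T$ be the space of matrices $[U,b_1,\dots,b_{18\tau}]X^T+Y[V,c_1,\dots,c_{18\tau}]^T$ with $X,Y$ arbitrary. The \emph{injectivity condition} is the event
\begin{equation}\label{eq:inj}
\|P_\W X\|_F\ge\gamma\|X\|_F\quad\text{for all }X\in\T,\qquad\gamma=\exp(-k/\log^2n).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:vanish}
If \eqref{eq:inj} holds, then $T_i(k,\emptyset)\preceq3^{-k}I$ on $H_i^\perp$ for $i=1,2$.
\end{lemma}

\begin{proof}
Let $T=T(k,\emptyset)$, $\K=\epsilon_k^2I+T^\oplus$ and $\F=\F[\W_\emptyset,\K]$. For $\delta\ge\epsilon_k^2$, let $T_>$ be the part of $T$ on $(H_1^\perp,H_2^\perp)$ with eigenvalues above $\delta$, and let $p(\delta)$ be its rank. Lemma \ref{lem:weights}(b) gives $\Tr(T_>N(\F))\le2\tau p(\delta)$.

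Put $\delta'=3\delta/\gamma^2$. On one side, say the first, the eigenvalues above $\delta'$ have an eigenspace $S\subset H_1^\perp$ of dimension at least $p(\delta')/2$. Consider the matrices $X$ with columns in $S$ and rows in $\mathrm{span}\{c_j:j\le18\tau\}\cap H_2^\perp$. They form a subspace of $\T$ of dimension at least $8\tau p(\delta')$. By \eqref{eq:inj} there is a linear map $X\mapsto E\in\W$ with $P_\T E=X$ and $\|E\|_F\le\|X\|_F/\gamma$.

For $j\le D$, the matrices $b_ja^T$ and $ac_j^T$ lie in $\T$ and are orthogonal to $X$. Hence $E\in\W_\emptyset$. Also $\|P_SE\|_F\ge\|X\|_F$, so $\ip E{T_>^\oplus E}\ge3\delta\|E\|_F^2$. On the other hand $\ip E{\K E}\le3\delta\|E\|_F^2+\ip E{T_>^\oplus E}$. Thus $T_>^\oplus\succeq\K/2$ on a subspace of $\W_\emptyset$ of dimension at least $8\tau p(\delta')$, and $\Tr(T_>N(\F))\ge4\tau p(\delta')$.

We have shown $p(3\delta/\gamma^2)\le p(\delta)/2$. After $\lceil\log_24n\rceil$ such steps from $\delta=\epsilon_k^2$, the rank is zero and the threshold is $4^{-k}e^{o(k)}\le3^{-k}$.
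\end{proof}

\section{Main Result and Proof}\label{sec:main}

We say that an algorithm \emph{recovers} $M$ if, given $r$ and the measurements, it returns for every $\eta\in(0,1)$ a matrix within $\eta$ of $M$, in time polynomial in $n$ and $\log(1/\eta)$.

\begin{theorem}\label{thm:main}
Let $c=1/200$ and let $n$ be sufficiently large. Let $\{w_\alpha\}$ be any unit-norm basis of $\real^{n\times n}$ with $\kappa\le\exp(n^c)$, and let $M$ be a smoothed matrix whose rank and bias are at most $n^c$. Given
\[
m\ge n^{2-c}
\]
coefficients $\ip M{w_\alpha}$, sampled uniformly with replacement, the algorithm of Section \ref{sec:det} recovers $M$ with probability at least $1-n^{-c}$.
\end{theorem}

The proof has two parts. The first shows that the injectivity condition suffices, whatever the measurements are. The second shows that a random sample from the basis satisfies it.

\begin{theorem}\label{thm:det}
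Let $\W$ be any fixed space of $n\times n$ matrices, and let $M$ be a smoothed matrix whose rank and bias are at most $k$. Given $P_\W M$, the algorithm recovers $M$ with probability at least $\Pr[\eqref{eq:inj}\text{ holds}]-O(1/k)$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:det} also covers $m=\lceil n^{2-c}\rceil$ independent centered Gaussian measurement matrices whose covariance has condition number $\kappa\le\exp(n^c)$. There $\dim\T=o(m)$, so \eqref{eq:gauss} gives $\|P_\W X\|_F\ge\|X\|_F/(Cn\sqrt\kappa)$ on $\T$ with high probability.
\end{remark}

\subsection{Proof of Theorem \ref{thm:det}}\label{sec:det}

Set
\[
R_0=27\sqrt{kn},\quad R_1=k^4R_0,\quad\sigma=\frac{\sqrt n}{k^9},\quad\rho=k^{21},\quad\theta=\frac n{k^6},\quad q=k^{58},\quad\lambda=\lambda_{J_t}\sim\frac n{36k^{15}} .
\]
In round $t$ let $T=T(t,\emptyset)$. A tilde denotes the weighted coordinates
\[
\tilde U=T_1^{-1/2}U,\qquad\tilde V=T_2^{-1/2}V,\qquad\tilde M=\tilde U\tilde V^T,\qquad\tilde S_i=T_i^{-1/2}S_i,\qquad\tilde E=T_1^{1/2}ET_2^{1/2}.
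\]
Then $\ip{\tilde E}{\tilde M}=\ip EM$. If $\F$ is built from $\{E_i\}$, then $\tilde\F$ is built from $\{\tilde E_i\}$. When $\K\succeq T^\otimes$ we have $\tilde\F\preceq I$.

\paragraph{The algorithm.}
Start with $S_1=S_2=\{0\}$. For $t=1,\dots,k$ perform the two steps below, each on both sides, and then the final step given at the end of this subsection. During the rounds the data enter only through the quantities that are said to be \emph{recorded}.

\medskip\noindent\emph{Refinement.}
Let $\F'=\F[\Sp',\K_{J_t}]$, where $\Sp'=\{E\in\W_{J_t}:P_{S_1}E=0,\ EP_{S_2}=0\}$, with basis $\{E_i\}$. Record
\[
\hat Y=\sum_i\big(\ip{E_i}M+\sigma\xi_i\big)\tilde E_i,
\]
where the $\xi_i$ are new standard Gaussians. Let $\hat Y_*$ be the best approximation of $\hat Y$ of rank $k^{37}$. Let $K=N_1(\tilde\F';Q_{J_t})+4\lambda T_1$. Let $K^+$ invert $K$ on its eigenvalues that are at least $\lambda/2$ and vanish on the others. Let $\Pi$ be the spectral projection of $T_1$ for $(0,1/8]$. Put
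\[
S_1'=\Pi\big(\ker K^++\range K^+\hat Y_*\big).
\]
Stop with failure if $\dim S_1'>q$.

\medskip\noindent\emph{Pruning.}
Let $\Sp''=\{\tilde E:E\in\W,\ P_{S_1'}\tilde EP_{S_2'}=0\}$. Maintain a pair $\Sigma$ of positive definite operators on $(S_1',S_2')$, extended by zero, starting from $\Sigma=4^kI$. Repeat the following $k$ times.
\begin{enumerate}
\item Form $\F_\Sigma=\F[\Sp'',I+\Sigma^\oplus]$ and $L=\Sigma_1^{1/2}N_1(\F_\Sigma)\Sigma_1^{1/2}$ on $S_1'$. Let $P_{\rm low}$ be the spectral projection of $L$ for $[0,\theta)$. Let $L^+$ invert $L$ on the remaining eigenvalues and vanish on these.
\item Let $W=L^+\Sigma_1^{1/2}\F_\Sigma\tilde M$. Draw a new standard Gaussian $n\times16q$ matrix $\Psi$, and record $\Psi$ and $W\Psi$. Let $P_{\rm top}$ project onto the range of the best approximation of $W\Psi$ of rank $k^{36}$.
\item When this is done on both sides, replace $\Sigma$ by $\frac14\Sigma+2\Sigma^{1/2}(P_{\rm low}+P_{\rm top})\Sigma^{1/2}$.
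\end{enumerate}
The new $\tilde S_i$ is the span of the eigenvectors of the final $\Sigma_i$ with eigenvalue above $2$.

\medskip
From now on we assume the conclusions of Lemma \ref{lem:vis} and the bounds $\|U\|_F,\|V\|_F\le3\sqrt{kn}$. They fail with probability $O(1/k)$. We show that after every round
\begin{equation}\label{eq:inv}
\dim S_i\le k^{42},\qquad\dist(\tilde U,\tilde S_1)\le2R_1,\qquad\dist(\tilde V,\tilde S_2)\le2R_1 .
\end{equation}
This holds for $t=0$. We first describe the randomness that is left in $V$. A \emph{standard Gaussian on} $\Nc$ is a matrix whose $r$ columns are independent standard Gaussian vectors in the subspace $\Nc$.

\begin{lemma}\label{lem:smooth}
Condition on $U$, on $D$ and the vectors $b_j,c_j$, and on the record at one of the times below. There are a subspace $\Nc$, determined by the conditioning, and a standard Gaussian $G$ on $\Nc$, independent of a matrix $V_0$, with the following properties.
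\begin{enumerate}
\item[(a)] Before round $t$, where $t=k+1$ means after the last round, $V=V_0+G$ and $\Nc$ has codimension at most $k^{120}$ in $\range Q_{J_t}$.
\item[(b)] Before any pruning iteration of round $t$, $\tilde V=V_0+\rho^{-1/2}G$ and $\Nc$ has codimension at most $3n/k^7$ in $\real^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apart from the matrices $\Psi$, the record is equivalent to a list of numbers $\ip{E^TU}V$, with or without independent Gaussian noise. Each $E$ is determined by what was recorded earlier. By Bayes' formula, $V$ is conditionally Gaussian on the affine space cut out by the noiseless numbers. Along this space its precision form is
\[
\Theta(X)=\|X\|_F^2+\sigma^{-2}\sum_{s}\ip{UX^T}{\F'_s(UX^T)},
\]
where $s$ runs over the refinements performed so far. Suppose a linear map $\iota$ takes values in the directions of the affine space and satisfies $\Theta(\iota G)\le\|G\|_F^2$. Then the conditional covariance dominates $\iota\iota^*$, so $V$ is the sum of $\iota G$, with $G$ standard Gaussian, and an independent matrix.

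There are at most $32k^2q^2$ noiseless numbers. Let $\Nc_0$ be the orthogonal complement of the columns of the corresponding matrices $E^TU$. Its codimension is at most $k^{120}$, and every $X$ with columns in $\Nc_0$ is a direction of the affine space.

For (a), take $\Nc=\Nc_0\cap\range Q_{J_t}$ and $\iota G=G$. The earlier refinements used only matrices with $EQ_{J_t}=0$, so the sum in $\Theta$ vanishes.

For (b), note that by \eqref{eq:var} the term with index $s$ is at most $\|U\|_F^2\|T_2(s,J_s)^{-1/2}X\|_F^2$. Let $\Nc_1$ be the subspace of Lemma \ref{lem:vis}(b). For $X$ with columns in $\Nc_1$, Lemma \ref{lem:weights}(a) gives
\[
\Theta(X)\le(1+18k^2n/\sigma^2)\|T_2^{-1/2}X\|_F^2\le\rho\|T_2^{-1/2}X\|_F^2 .
\]
Take $\Nc=T_2^{-1/2}(\Nc_0\cap\Nc_1)$ and $\iota G=\rho^{-1/2}T_2^{1/2}G$.
\end{proof}

In the next two lemmas, ``except with probability $p$'' means that the hypothesis holds and the conclusion fails with probability at most $p$. Refinement gains precision at the cost of dimension. Pruning does the opposite.

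\begin{lemma}[Refinement]\label{lem:refine}
Suppose \eqref{eq:inv} holds after round $t-1$. Then, except with probability $O(k^{-3})$,
\begin{equation}\label{eq:mid}
\dim S_i'\le q,\qquad\dist(\tilde U,S_1')\le R_0,\qquad\dist(\tilde V,S_2')\le R_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_1=P_{\tilde S_1}^\perp\tilde U$ and $Z_2=P_{\tilde S_2}^\perp\tilde V$ in the coordinates of round $t$. Lemma \ref{lem:weights}(a) gives $\|Z_i\|_F\le4R_1$. Put $L'=N_1(\tilde\F';Q_{J_t})$.

By Lemma \ref{lem:weights}(c), $L_{J_t}=N_1(\tilde\F_{J_t};Q_{J_t})$. The space $\Sp'$ has codimension at most $2nk^{42}$ in $\W_{J_t}$, and $\tilde\F_{J_t}\preceq I$. So $L_{J_t}-L'$ is positive semidefinite with trace at most $2nk^{42}$. By Lemma \ref{lem:vis}(a), $K$ has $O(nk^{42}/\lambda)=O(k^{57})$ eigenvalues below $\lambda/2$. This gives the bound on the dimension.

The noiseless part of $\hat Y$ is $Y=\tilde\F'(Z_1\tilde V^T)=\tilde\F'(Z_1Z_2^T)$, and $\|Y\|_F\le16R_1^2=O(k^9n)$. The noise $\sum_i\xi_i\tilde E_i$ has covariance at most $I$, so its spectral norm is at most $3\sqrt n$ with probability $1-e^{-n/2}$. By Weyl's inequality,
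\[
\|Y-\hat Y_*\|\le k^{-37/2}\|Y\|_F+6\sigma\sqrt n\le7n/k^9 .
\]
Take $G$ from Lemma \ref{lem:smooth}(a), so that $\tilde V=T_2^{-1/2}V_0+G$. We have
\[
\E[\tilde\F'(Z_1G^T)G]=N_1(\tilde\F';P_\Nc)Z_1,
\]
which differs from $L'Z_1$ by at most $4k^{120}R_1$, by \eqref{eq:cap}. Lemma \ref{lem:stein} gives $\|G\|_F\le2\sqrt{kd}$ and
\[
\|L'Z_1-\hat Y_*G\|_F\le4k^{120}R_1+O(k^{11}n)+14nk^{-9}\sqrt{kd}=o(\lambda R_0).
\]
Now $K\tilde U=L'Z_1+4\lambda T_1\tilde U$, with $\|K^+\|\le2/\lambda$ and $\|T_1\tilde U\|_F\le\|U\|_F$. Since the columns of $\tilde U-K^+K\tilde U$ lie in $\ker K^+$,
\[
\dist\big(\tilde U,\ \ker K^++\range K^+\hat Y_*\big)\le8\|U\|_F+o(R_0)\le25\sqrt{kn}.
\]
Finally $\|(I-\Pi)\tilde U\|_F^2\le8\|U\|_F^2\le72kn$, and $625+72<27^2$.
\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
Suppose \eqref{eq:mid} holds in round $t$. Then \eqref{eq:inv} holds after round $t$, except with probability $O(k^{-2})$.
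\end{lemma}

\begin{proof}
Write $\tilde U=X_1+Z_1$ with $X_1=P_{S_1'}\tilde U$, and likewise $\tilde V=X_2+Z_2$. Thus $\|Z_i\|_F\le R_0$.

\emph{Precision.} We claim that $\|\Sigma_i^{-1/2}X_i\|_F\le R_1$ throughout. At the start this follows from $T\succeq4^{-k}I/2$. Assume it before an iteration, and put $Y=\Sigma_1^{1/2}\F_\Sigma\tilde M$. Every $E\in\Sp''$ is orthogonal to $X_1X_2^T$. If $\ip E{(I+\Sigma^\oplus)E}\le1$, then
\[
|\ip E{\tilde M}|=|\ip E{X_1Z_2^T+Z_1X_2^T+Z_1Z_2^T}|\le3R_0R_1 .
\]
So $\|Y\|_F\le3R_0R_1$ by \eqref{eq:var}. In the same way, the map $G\mapsto\Sigma_1^{1/2}\F_\Sigma(\tilde UG^T)$ has norm at most $2R_1$, and $\|\Sigma_1^{1/2}N_1(\F_\Sigma;ff^T)\tilde U\|_F\le2R_1$ for every unit vector $f$.

Take $G$ from Lemma \ref{lem:smooth}(b) and apply Lemma \ref{lem:stein}. Using the last bound to replace $P_\Nc$ by $I$, we get
\[
\big\|\sqrt\rho\,YG-\Sigma_1^{1/2}N_1(\F_\Sigma)\tilde U\big\|_F\le O(k^2\sqrt\rho\,R_0R_1)+6nR_1/k^7=o(\theta R_1).
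\]
Put $x=\Sigma_1^{-1/2}X_1$ and $N_1=N_1(\F_\Sigma)$. Then $\Sigma_1^{1/2}N_1\tilde U=Lx+\Sigma_1^{1/2}N_1Z_1$. Since $\|L^+\Sigma_1^{1/2}N_1^{1/2}\|\le\theta^{-1/2}$ and $N_1\preceq nI$, we have $\|L^+\Sigma_1^{1/2}N_1Z_1\|_F\le k^3R_0=o(R_1)$. Multiplying by $L^+$ therefore gives
\[
\|(I-P_{\rm low})x-\sqrt\rho\,WG\|_F=o(R_1).
\]
The matrix $W$ has rank at most $q$ and is independent of $\Psi$. By \eqref{eq:gauss}, $4qWW^T\preceq W\Psi\Psi^TW^T\preceq36qWW^T$ with probability $1-2e^{-q/2}$. Hence $\|(I-P_{\rm top})W\|\le3k^{-18}\|W\|_F\le9k^{-18}R_0R_1/\theta$. As $\|G\|_F\le2\sqrt{kn}$,
\[
\sqrt\rho\,\|(I-P_{\rm top})WG\|_F=O(k^{-1/2}R_1).
\]
The projections $P_{\rm low}$ and $P_{\rm top}$ have orthogonal ranges, and we have shown $\|(I-P_{\rm low}-P_{\rm top})x\|_F=o(R_1)$. For the updated $\Sigma$ this gives $\|\Sigma_1^{-1/2}X_1\|_F^2\le\frac49R_1^2+o(R_1^2)$, proving the claim. At the end, $\dist(\tilde U,\tilde S_1)\le\sqrt2R_1+R_0\le2R_1$.

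\emph{Dimension.} Let $\Sigma^{(i)}$ be the pair after $i$ iterations, and let $\Sigma=\Sigma^{(k)}$ and $N=N(\F_\Sigma)$. Unrolling the recursion gives $\Sigma=I+A+B$. Here $A$ collects the terms with $P_{\rm top}$, so that $\rank A\le2k^{37}$, and
\[
B=\sum_{i<k}8\cdot4^{i-k}\,(\Sigma^{(i)})^{1/2}P_{\rm low}^{(i)}(\Sigma^{(i)})^{1/2}.
\]
Since $\Sigma\succeq4^{i-k}\Sigma^{(i)}$, we have $N\preceq4^{k-i}N(\F_{\Sigma^{(i)}})$. By the definition of $P_{\rm low}$ it follows that $\|N^{1/2}BN^{1/2}\|\le\ell:=8k\theta$. Let $P$ be the spectral projection of $B$ for $(1,\infty)$, let $p$ be its rank, and put $O=A+BP$. With \eqref{eq:cap} we obtain
\[
\Sigma\preceq2I+O,\qquad\Tr(PN)\le p\ell,\qquad\Tr(ON)\le2nk^{37}+p\ell .
\]
For a pair $X$, let $\G_X$ be the compression of $X^\oplus$ to $\Sp''$. On $\Sp''$ we have $\F_\Sigma=(I+\G_\Sigma)^{-1}$, and $\Tr(\G_X\F_\Sigma)=\Tr(XN)$. The operator $\R=(I+\G_O)^{-1}$ satisfies $\R\preceq5\F_\Sigma$ and $I=\R+\R\G_O$. Since $\G_P\preceq2I$,
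\[
\Tr\G_P\le5\Tr(PN)+10\Tr(ON)\le15p\ell+20nk^{37}.
\]
For a lower bound, note that the orthogonal projection onto $\{\tilde E:E\in\W\}$ dominates $\tilde\F_{[\tau]}$, and that $\Sp''$ has codimension at most $q^2$ in this space. Also $T\preceq I/8$ on the range of $P$. So Lemma \ref{lem:vis}(a) gives
\[
\Tr\G_P\ge\lambda_{[\tau]}\big(p/2-20k^{12}\big)-2q^2 .
\]
Here $\lambda_{[\tau]}\sim n/(36k^4)$, while $\ell=8n/k^5$. Comparing the two bounds gives $p=O(k^{41})$. Thus $\Sigma$ has at most $\rank O\le k^{42}$ eigenvalues above $2$.
\end{proof}

By induction, \eqref{eq:inv} holds after round $k$ with probability $1-O(1/k)$.

\paragraph{The final step.}
Assume also \eqref{eq:inj}. Replace $S_i$ by $P_{H_i}^\perp S_i$, and put $U'=P_{H_1}^\perp U$ and $V'=P_{H_2}^\perp V$. By Lemma \ref{lem:vanish}, $\dist(U',S_1)$ and $\dist(V',S_2)$ are at most $2R_13^{-k/2}$.

Let $\T_H=\{X:P_{H_1}^\perp XP_{H_2}^\perp=0\}$, a subspace of $\T$. Let $\mathcal D X$ be the element of $\T_H$ that best fits the measurements $P_\W X$ in least squares. The map $\mathcal D$ is linear, has norm at most $1/\gamma$, and fixes $M-U'V'^T\in\T_H$. Write $Q=Q_{J_{k+1}}$. As $X$ ranges over the matrices with columns in $S_1$ and rows in $S_2$, the rows of $P_{S_1}\mathcal D(X)Q$ span a space of dimension at most $k^{126}$. Let $Q'$ project onto its orthogonal complement in $\range Q$. The algorithm computes
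\[
P_{S_1}\mathcal D(M)Q'=U'V^TQ'+\text{an error of norm at most }e^{-k/2}.
\]
The projection $Q'$ is determined by the record. Write $V=V_0+G$ as in Lemma \ref{lem:smooth}(a), and project onto $\Nc\cap\range Q'\cap(\range V_0)^\perp$, which has dimension at least $d/2$. Then \eqref{eq:gauss} shows that the $r$-th singular value of $Q'V$ is at least $1$, with probability $1-O(1/n)$. The same argument applies to $U'$ and $V'$. By Wedin's theorem \cite{Wedin}, the top $r$ left singular vectors of the computed matrix give $\range U'$ up to an error $O(e^{-k/2})$. We obtain $\range V'$ likewise.

It remains to improve the accuracy. Suppose $\hat P_1,\hat P_2$ are projections within $\zeta=O(e^{-k/2})$ of those onto $H_1+\range U$ and $H_2+\range V$. Let $\hat M$ be the least squares fit to the measurements from the space $\{X:(I-\hat P_1)X(I-\hat P_2)=0\}$. Unit vectors of this space are within $2\zeta$ of $\T$, so \eqref{eq:inj} holds on it with $\gamma/2$. Its distance to $M$ is at most $\zeta^2\|M\|_F$. Hence $\|\hat M-M\|_F\le3\zeta^2\|M\|_F/\gamma$. The top $r$ singular vectors of $P_{H_1}^\perp\hat MP_{H_2}^\perp$ give new projections with error $e^{o(k)}\zeta^2\le\zeta/2$. Repeating this yields any accuracy $\eta$ in $O(\log(2/\eta))$ steps.

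All other parts of the algorithm consist of polynomially many linear algebra operations of polynomial size. This proves Theorem \ref{thm:det}.\qed

\subsection{Proof of Theorem \ref{thm:main}}

We need \eqref{eq:inj} for a random sample, with no bound on the leverage of the basis elements. The idea is to differentiate a near-null matrix with respect to the random tangent space. The derivatives span a much larger space, and they are almost supported on the same coefficients. So a new sample is likely to meet that support.

\begin{lemma}\label{lem:inj}
Let $Q$ be an orthogonal projection on $\real^n$, let $0<\gamma_0\le1$, and let $\mathcal S_0\succeq0$ be an operator with $\mathcal S_0+Q\otimes I\succeq\gamma_0^2I$. Let $B\in\real^{n\times h}$, $h\le n/2$, have independent Gaussian entries of variance one, with $\|\E B\|\le n$. Let $P_B$ project onto its range. Put $\Lambda=(n\kappa/\gamma_0)^{C_0}$ for a large absolute constant $C_0$. Let $\mathcal S$ be $\mathcal S_0$ plus at least $Chn\log\Lambda\log n$ terms $\ip\cdot{w_\alpha}w_\alpha$ with independent uniform $\alpha$. Then with probability $1-O(1/n)$,
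\[
\mathcal S+Q\otimes P_B^\perp\succeq\Lambda^{-C\log n}I .
\]
\end{lemma}

\begin{proof}
Let $\mathcal M=\mathcal S+Q\otimes P_B^\perp$ for the current $\mathcal S\succeq\mathcal S_0$, and let $\nu(\eta)$ be the number of its eigenvalues that are at most $\eta^2$. For $\eta\le1/\Lambda$ put $\R=\eta^2(\eta^2I+\mathcal M)^{-1}$ and $\mathcal A=\{\alpha:\|\R w_\alpha\|_F\ge2/\Lambda\}$. We claim that for fixed $\mathcal S$ and $\eta$, with probability $1-n^{-5}$ over $B$,
\begin{equation}\label{eq:supp}
|\mathcal A|\ge\nu(\eta)\,n/(2h).
\end{equation}

The entries of the matrices $\R w_\alpha$ and of the operator $(Q\otimes P_B^\perp)\R$ are rational functions of $B$ of degree $O(n^3)$. A polynomial $g$ in one variable satisfies $|g'|\le|g|\deg(g)/\xi$ at distance $\xi$ or more from its roots. Apply this to numerators and denominators, one entry of $B$ at a time. With probability $1-n^{-5}$, each of these functions $g$ satisfies $\|\nabla g\|\le n^{C}|g|$, and $\|B\|\le3n$. This $C$ does not depend on $C_0$.

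Let $\mathbb K$ be the span of the $\nu=\nu(\eta)$ lowest eigenvectors, and let $X\in\mathbb K$ have unit norm. Write $X=\R X_0$ with $\|X_0\|_F\le2$. Take unit vectors $e\in\range B$ and $f\perp\range B$. Move $B$ in the direction $fe^TB$, so that $\dot P_B=fe^T+ef^T$, and put $\dot X=\dot\R X_0$. Since $\|(Q\otimes P_B^\perp)\R\|\le\eta$, the derivative of $Q(\R X_0)P_B^\perp$ has norm at most $n^{O(1)}\eta$. Multiplying it by $P_B^\perp$ on the right gives
\[
\|Q\dot XP_B^\perp-QXef^T\|_F\le n^{O(1)}\eta .
\]
For $\alpha\notin\mathcal A$ we have $|\ip{\dot X}{w_\alpha}|=|\ip{X_0}{\dot\R w_\alpha}|\le n^{O(1)}/\Lambda$. Expand $\dot X$ in the dual basis $\{z_\alpha\}$, whose elements have norm at most $\sqrt\kappa$. It follows that $QXef^T$ is within $n^{O(1)}\sqrt\kappa/\Lambda$ of the space
\[
\mathbb Y=\mathrm{span}\{Qz_\alpha P_B^\perp:\alpha\in\mathcal A\}.
\]

Let $\Gamma=\sum(QXe)(QXe)^T$, summed over orthonormal bases of $\mathbb K$ and of $\range B$. Let $S$ be the span of its eigenvectors with eigenvalue above $\gamma_0^2/(4h)$. If $\dim S<\nu/h$, then some unit $X\in\mathbb K$ has $P_SQXP_B=0$. As $QXP_BX^TQ\preceq\Gamma$ has rank at most $h$, this would give $\|QXP_B\|_F^2\le\gamma_0^2/4$. But the hypothesis gives $\|QXP_B\|_F^2\ge\gamma_0^2-\eta^2$. So $\dim S\ge\nu/h$.

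Each unit $a\in S$ is a combination of the vectors $QXe$ with coefficients of norm at most $2\sqrt h/\gamma_0$. For large $C_0$, every $af^T$ is therefore within $n^{-2}$ of $\mathbb Y$. These matrices contain an orthonormal family of size $(n-h)\dim S$, so $\dim\mathbb Y\ge(n-h)\nu/h$. This proves \eqref{eq:supp}.

Now let $\eta_i=\Lambda^{-i}$, and for $i\ge1$ consider
\[
\psi_i=\log\det(\eta_i^2I+\mathcal M)-\log\det(\eta_{i+1}^2I+\mathcal M),\qquad0\le\psi_i\le2\nu(\eta_{i-1})\log\Lambda+n^{-3}.
\]
Adding a sample $w$ changes $\psi_i$ by
\[
\log\frac{1+\ip w{(\eta_i^2I+\mathcal M)^{-1}w}}{1+\ip w{(\eta_{i+1}^2I+\mathcal M)^{-1}w}}\le0 .
\]
If the index of $w$ lies in the set $\mathcal A$ for $\eta=\eta_{i+1}$, the numerator is at most $2/\eta_i^2$ and the denominator is at least $4/\eta_i^2$. By \eqref{eq:supp}, each sample lowers $\E\psi_i$ by at least $(\E\nu(\eta_{i+1})-n^{-3})\log2/(2hn)$. Adding samples never increases $\nu$. So a batch of $\lceil12hn\log\Lambda\rceil$ samples gives
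\[
\E\,\nu_{\rm after}(\eta_{i+1})\le\tfrac12\,\E\,\nu_{\rm before}(\eta_{i-1})+2n^{-3}.
\]
Use $\lceil3\log_2n\rceil$ batches, with $i=1,3,5,\dots$. The final expectation is $O(1/n)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $m\le n^2$. Let $h=r+18\tau$, $A=[U,b_1,\dots,b_{18\tau}]$ and $B=[V,c_1,\dots,c_{18\tau}]$. Apply Lemma \ref{lem:inj} to the transposed basis and the matrix $A$, with $Q=I$, $\mathcal S_0=0$, $\gamma_0=1$ and the first half of the sample. This gives $\mathcal S+P_A^\perp\otimes I\succeq(n\kappa)^{-C\log n}I$. Condition on $A$ and on this half. Then apply the lemma to $B$, with $Q=P_A^\perp$ and the second half.

The number of samples needed is $O(hn\log^2n\log(n\kappa))$. This is $o(m)$, because $hn=O(n^{2-1/75})$ and $1/75>2c$. For $X\in\T$ we have $P_A^\perp XP_B^\perp=0$, and therefore
\[
m\|P_\W X\|_F^2\ge\sum_{\alpha\in\Omega}\ip X{w_\alpha}^2\ge\exp\big(-C\log^2n\log(n\kappa)\big)\|X\|_F^2 .
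\]
Since $\log\kappa\le n^{1/200}$ and $k\sim n^{1/150}$, condition \eqref{eq:inj} holds with probability $1-O(1/n)$. Applying Theorem \ref{thm:det} conditionally on $\Omega$, the total failure probability is $O(1/k)\le n^{-c}$.
\end{proof}

\subsection{Weighted Nuclear Norm Minimization}

Tasissa and Lai \cite{TL} also asked which weights lead to successful recovery. In an ill-conditioned basis there may be none.

\begin{proposition}\label{prop:nnm}
For large even $n$ there is a unit-norm basis with $\kappa\le n^{50}$ and the following property. Let $m\le n^2/8$, and let $M=uv^T$ with independent standard Gaussian $u,v$. Let $A,B$ be nonzero weights that depend only on the basis and on $\Omega$. With probability $1-O(1/n)$, $M$ is not a solution of \eqref{eq:nnm}.
\end{proposition}

\begin{proof}
Let $P_1,P_2$ project onto the two halves of the coordinates. Let $\mathcal E$ multiply the off-diagonal blocks of a matrix by $n^{-20}$. Take $w_\alpha$ proportional to $\mathcal Eg_\alpha$, with independent standard Gaussian matrices $g_\alpha$. By the estimates in the appendix, we can fix the $g_\alpha$ so that $\kappa\le n^{50}$, the map $X\mapsto(\ip X{g_\alpha})_\alpha$ has norm at most $3n$, and the following holds with probability $1-1/n$ over $\Omega$: on either diagonal block, the distinct sampled $g_\alpha$ have smallest singular value at least $n/11$. Then every $X$ has the same sampled coefficients as a matrix of norm at most $33\|\mathcal EX\|_F$ supported on a prescribed diagonal block.

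Normalize $\|A\|_F=\|B\|_F=1$. With probability $1-O(1/n)$ we have $\|u\|,\|v\|\le2\sqrt n$ and, by \eqref{eq:cw}, $\|Au\|,\|B^Tv\|\ge1/n$. So the objective at $M$ is at least $n^{-2}$. If $\|AP_i\|_F\le n^{-5}$ for some $i$, the feasible matrix supported on block $i$ has objective $O(n^{-4})$, and we are done.

Otherwise let $M_s=(P_1u+sP_2u)(P_1v+s^{-1}P_2v)^T$ and $\phi(s)=\log\|AM_sB\|_*$. Then
\[
\|Au\|^2\phi'(1)=\ip{Au}{AP_2u}-a\|Au\|^2,
\]
where $a$ depends only on $v$. This quadratic form in $u$ has diagonal blocks $-aP_1A^TAP_1$ and $(1-a)P_2A^TAP_2$, so its Frobenius norm is at least $n^{-11}$. By \eqref{eq:cw}, $|\phi'(1)|\ge n^{-14}/4$ with probability $1-O(1/n)$. Also $\phi''=O(n^3)$ for $|s-1|\le n^{-2}$. Hence one of $s=1\pm n^{-18}$ lowers the objective by at least $n^{-35}$. The matrix $M-M_s$ is off-diagonal and has norm $O(n^{-17})$. So feasibility is restored by a correction of norm $O(n^{-37})$, and the objective stays below that of $M$.
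\end{proof}

\section{Conclusion}\label{sec:conc}

For smoothed square matrices of rank at most $n^c$, efficient recovery from $n^{2-c}$ exact coefficients requires nothing of the basis beyond $\log\kappa\le n^c$. Nuclear norm minimization with fixed weights cannot achieve this even for polynomial $\kappa$. The argument loses many powers of $k$, which is why $c$ is small. We do not know whether nearly $nr$ coefficients suffice for a polynomial-time algorithm, or whether the bound on $\kappa$ can be removed. Noisy measurements and positive semidefinite matrices, whose factors are not independent, are not treated here.

\begin{thebibliography}{99}
\bibitem{Bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325:333--366, 2014.
\bibitem{CR} E. J. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Foundations of Computational Mathematics}, 9(6):717--772, 2009.
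\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\real^n$. \emph{Mathematical Research Letters}, 8(3):233--248, 2001.
\bibitem{CMS} G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, pages 317--366, 2001.
\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In \emph{Symposium on Theory of Computing}, 2015.
\bibitem{Edelman} A. Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 9(4):543--560, 1988.
\bibitem{Flanders} H. Flanders. On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society}, 37:10--16, 1962.
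\bibitem{Foygel} R. Foygel, O. Shamir, N. Srebro, and R. Salakhutdinov. Learning with the weighted trace-norm under arbitrary sampling distributions. In \emph{Advances in Neural Information Processing Systems}, 2011.
\bibitem{Gross} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Transactions on Information Theory}, 57(3):1548--1566, 2011.
\bibitem{Gurvits} L. Gurvits. Classical complexity and quantum entanglement. \emph{Journal of Computer and System Sciences}, 69(3):448--484, 2004.
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. \emph{SIAM Review}, 53(2):217--288, 2011.
\bibitem{Hariri} E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.
\bibitem{KG} R. Kueng and D. Gross. RIPless compressed sensing from anisotropic measurements. \emph{Linear Algebra and its Applications}, 441:110--123, 2014.
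\bibitem{RFP} B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52(3):471--501, 2010.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3):385--463, 2004.
\bibitem{TL} A. Tasissa and R. Lai. Low-rank matrix completion in a general non-orthogonal basis. arXiv preprint, December 2018.
\bibitem{Wedin} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12:99--111, 1972.
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

We use the following published results.

If $G$ is a standard Gaussian $a\times b$ matrix with $a\ge b$, then each of the bounds
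\begin{equation}\label{eq:gauss}
\sigma_{\min}(G)\ge\sqrt a-\sqrt b-s,\qquad\|G\|\le\sqrt a+\sqrt b+s
\end{equation}
fails with probability at most $e^{-s^2/2}$ \cite{DS}. By Anderson's inequality, the upper bound also holds for a centered Gaussian matrix whose covariance is at most the identity. If $a=b$, then $\Pr[\sigma_{\min}(G)\le1/a]=O(a^{-1/2})$ \cite{Edelman}.

A nonzero quadratic polynomial $g$ in standard Gaussians satisfies \cite{CW}
\begin{equation}\label{eq:cw}
\Pr\big[|g|\le s\,(\E g^2)^{1/2}\big]\le C\sqrt s .
\end{equation}

If a matrix of rank $r$ has $r$-th singular value at least $1$ and is perturbed by $\zeta\le1/4$ in norm, then the projections onto its top $r$ singular spaces move by $O(\zeta)$ \cite{Wedin}.

\begin{lemma}\label{lem:stein}
Let $r\le k$, and let $G$ be a standard Gaussian on a subspace $\Nc\subset\real^n$ with $\dim\Nc\ge k$. Let $\mathcal L:\real^{n\times r}\to\real^{n\times n}$ be a fixed linear map of norm at most $a$ for the Frobenius norms. Let $Y=Y_0+\mathcal L(G)$, with $Y_0$ independent of $G$. With probability $1-O(k^{-3})$,
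\[
\|G\|_F\le2\sqrt{k\dim\Nc}\qquad\text{and}\qquad\big\|YG-\E[\mathcal L(G)G]\big\|_F\le k^2\big(\|Y\|_F+3a\sqrt{kn}\big).
\]
\end{lemma}

\begin{proof}
The first bound is Gaussian concentration. Given $Y_0$, we have $\E\|Y_0G\|_F^2\le k\|Y_0\|_F^2$. A Gaussian quadratic form $g^TAg$ has variance at most $2\E(g^TAg')^2$, where $g'$ is an independent copy of $g$. Summing over entries,
\[
\E\big\|\mathcal L(G)G-\E[\mathcal L(G)G]\big\|_F^2\le2\,\E\|\mathcal L(G)G'\|_F^2\le2k\cdot a^2kn .
\]
Apply Markov's inequality to both terms, and use $\|Y_0\|_F\le\|Y\|_F+2a\sqrt{kn}$.
\end{proof}

\end{document}
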